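# Full-Matrix AdaGrad at the Amortized Cost of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad adapts to arbitrary correlations between the coordinates of the gradients, but each step costs at least $d^2$ operations in dimension $d$. Whether its guarantee can be obtained cheaply has been open since the method was introduced. We give a randomized method that attains the full-matrix regret bound up to a factor $1+\varepsilon$ and an arbitrarily small additive term. Over $T$ rounds it uses $O(dT)$ operations, plus a term polynomial in $d$, $1/\varepsilon$ and the logarithms of the problem parameters. The bound holds with high probability for arbitrary nonsmooth convex losses chosen adaptively, over any convex body, with no assumption on the spectrum of the gradients. It follows from a more general theorem: the standard regret bound of follow-the-regularized-leader, in any norm, can be attained at this cost whenever the regularizer changes rarely.

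## 1 Introduction and Motivation

Adaptive gradient methods are standard tools for training machine learning models. They descend from AdaGrad [1, 2], whose full-matrix form preconditions with the square root of $G_t=\sum_{i\le t}g_ig_i^\top$, where $g_i$ are the observed subgradients. For step size $\eta$ and $\delta\ge\max_t\|g_t\|_2$, the analysis of Duchi, Hazan and Singer bounds the regret of the dual-averaging version against $u$ by

$$
\mathcal B(u)=\frac1{2\eta}\,u^\top\big(\delta I+G_T^{1/2}\big)u+\eta\operatorname{tr}G_T^{1/2}.\tag{1}
$$

Each step involves a dense matrix root and a projection in a changing norm. Duchi et al. therefore ended their paper by asking whether full matrices can be used efficiently.

Later work lowered the cost by changing the guarantee. Shampoo restricts the preconditioner to Kronecker products [3]. Random projections and frequent directions keep a low-rank approximation, and their bounds contain terms that grow with the discarded spectrum [4, 5, 6]. The matrix-free method of [7] runs in linear time and improves on diagonal preconditioning under favorable conditions on the data. To our knowledge, no method with $O(d)$ amortized time was known to attain (1), even up to a constant factor.

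We give such a method for horizons that are polynomially large in $d$. An unbiased estimate of a matrix-vector product costs only $O(d)$, since one random column suffices. The difficulty is that the subgradient at the resulting point is correlated with the estimation noise. For nonsmooth losses this correlation is of first order and can exceed (1). We address this with three steps.

1. An occasional second subgradient measures the correlation. When it is large, the two subgradients give a nearly central cut of a Gibbs measure over comparators, and the cut gains more than the noise costs.
2. We overshoot the regularized leader's step by a factor $1+O(\varepsilon)$, which leaves a surplus in the regret bound. We spend it on raising the temperature of the Gibbs measure. The number of recomputations is then polylogarithmic in $T$.
3. We build the preconditioner from few gradients, sampled according to their size in the current metric and reweighted.

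## 2 Adaptive Regularization Methods

**Notation.** We write $[d]=\{1,\dots,d\}$ and use $\preceq$ for the semidefinite order. Each $\operatorname{poly}(\cdot)$ is a polynomial with absolute degree and coefficients. We count real arithmetic operations. Scalar random draws have unit cost, and an eigendecomposition costs $O(d^3)$.

**Online Optimization Framework.** The set $K\subset\mathbb R^d$ is convex, compact and given by a membership oracle. It contains the ball of radius $r$ about the origin and lies in the ball of radius $D$. The horizon $T\ge64$ is known.

In round $t$ the adversary fixes a convex loss $f_t$ on $K$ and a subgradient selection $\nabla f_t$ with $\|\nabla f_t\|_2\le L$. It may use the whole past, including the learner's state and earlier random bits. The learner then draws fresh randomness, plays $w_t\in K$ and receives $g_t=\nabla f_t(w_t)$. It may also query $\nabla f_t$ at one further point. The regret is

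$$
\operatorname{Reg}(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big).
$$

**Regularized Leader Methods.** A sequence of regularizers $0\le R_1\le\dots\le R_T\le\bar R$ on $K$ is *admissible* if each $R_t$ is determined before round $t$, is given by an evaluation oracle, and is $1$-strongly convex in some norm $\|\cdot\|_t$. We denote the dual norm by $\|\cdot\|_{t,*}$. The learner is told when the regularizer changes. The standard bound for follow-the-regularized-leader is $R_T(u)+\frac12\sum_t\|g_t\|_{t,*}^2$.

**Anchored Method.** Fix an accuracy $\varepsilon\in(0,1]$, an additive slack $\sigma>0$ and a trade-off parameter $M\in[64,T]$. Set

$$
\gamma=\frac\varepsilon{100},\qquad\beta=1+20\gamma,\qquad\theta=\frac{\gamma^2}{64d^2},\qquad a=2d\theta,\qquad W=\bar R+6TLD,
$$

$$
\rho=\log(48T^2),\qquad\Gamma=d\log\Big(1+\frac{2W}\sigma\Big)+3\rho+1,\qquad\zeta=\frac{\gamma\theta^2}{M^4\Gamma},\qquad\ell=\log\Big(T+\frac Dr+\frac W\sigma\Big).
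$$

The method keeps a convex piecewise linear function $P$ and a temperature $\tau$, and works in epochs. Let $\pi$ be the probability measure on $K$ with density proportional to $e^{-(R_t+P)/\tau}$. Let $\bar u$ be its mean and $\Sigma$ its covariance. At the start of epoch $n$ the method computes an anchor $z$ and a matrix $Q$ with columns $q_1,\dots,q_d$ such that

$$
\|\Sigma^{-1/2}(z-\bar u)\|_2\le\nu,\qquad\Sigma\preceq QQ^\top\preceq(1+\nu)\Sigma,\qquad\nu=\gamma^2/n.\tag{2}
$$

It also prepares a fast estimator with

$$
\|Q^\top y\|_2\le\operatorname{est}_Q(y)\le M^2\|Q^\top y\|_2.\tag{3}
$$

Both subroutines are described in Section 4.

> **Algorithm 1: Anchored Regularized Leader**
>
> Start with $P=0$ and $\tau=\tau_1=\sigma/(2\Gamma)$. For $t=1,\dots,T$:
>
> 1. If an epoch begins, compute $z$, $Q$ and $\operatorname{est}_Q$, and set $s=0$. Create $2d$ buckets indexed by $[d]\times\{\pm\}$. Each holds an affine function and a mass, both initially zero.
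> 2. Draw independent uniform $J,J'\in[d]$ and $\xi_t\sim\operatorname{Bernoulli}(\varepsilon)$. With $v(j)=-\frac{\beta d}\tau\langle q_j,s\rangle q_j$, set $v_t=v(J)$ and $v_t'=v(J')$.
> 3. Play $w_t=z+v_t$, receive $g_t$, and set $s\leftarrow s+g_t$.
> 4. If $\xi_t=1$, compute $\Delta_t=\nabla f_t(z+v_t')-g_t$. Let $c_t$ be the maximum of $|\langle\Delta_t,q_j\rangle|$ over $j\in\{J,J'\}$, attained at $j$. If $c_t>0$, add the function $\min(1,\tau/c_t)\langle\Delta_t,\,\cdot-z-v_t'\rangle$ and the mass $\min(c_t,\tau)$ to bucket $(j,\operatorname{sign}\langle\Delta_t,q_j\rangle)$.
> 5. Call the epoch *full* if $\operatorname{est}_Q(s)>\theta\tau$ or some bucket has mass at least $\tau$. End the epoch if it is full, if the regularizer changes, or if $t=T$.
> 6. If the epoch ends, let $b$ be the function in the heaviest bucket and set $P\leftarrow P+\langle s,\cdot-z\rangle+\max(b,0)$. If it was full, also set $\tau\leftarrow(1+\zeta)\tau$.

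Gibbs measures have been used for online convex optimization in [8], and cuts through an estimated centroid for convex programming in [9]. Paying for algorithmic events with negative regret terms appears in [10, 11].

**Sampled Second Moments.** Let $\delta\ge L$ and $V_t=\delta^2I+G_t$. We maintain an estimate $\tilde V_t$, starting from $\tilde V_0=\delta^2I$. For an oversampling factor $\chi$, set

$$
p_t=\min\Big(1,\ \chi\operatorname{est}_{\tilde V_{t-1}^{-1/2}}(g_t)^2\Big),\qquad
\tilde V_t=\begin{cases}\tilde V_{t-1}+g_tg_t^\top/p_t&\text{with probability }p_t,\\ \tilde V_{t-1}&\text{otherwise.}\end{cases}\tag{4}
$$

This is online row sampling [12] with crude estimates of the scores. Importance sampling by a preconditioned gradient norm is also used in [13], to select training examples.

**Anchored AdaGrad.** This is Algorithm 1 with accuracy $\varepsilon/2$ and regularizers $R_t(u)=\frac1{2\eta}u^\top\tilde V_{t-1}^{1/2}u$.

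## 3 Regret Analysis

We state the guarantees for the two components and then for their combination. The proofs are in the Appendix.

### 3.1 Regret of the Anchored Regularized Leader

**Theorem 1.** *Run Algorithm 1 with admissible regularizers, and let $S$ be the number of times they change. With probability at least $1-1/(2T)$, simultaneously for all $u\in K$,*

$$
\operatorname{Reg}(u)\le R_T(u)+\frac{1+\varepsilon}2\sum_{t=1}^T\|g_t\|_{t,*}^2+\sigma .
$$

*On the same event the number of operations is*

$$
O\Big(dT\,\frac{\log T}{\log M}\Big)+\operatorname{poly}(d,S,M,1/\varepsilon,\ell).
$$

*The second term also bounds the memory and the number of membership and regularizer calls. The expected number of subgradient queries is at most $(1+\varepsilon)T$.*

**Corollary 1.1.** *With probability at least $1-1/T$, regret $(1+\varepsilon)DL\sqrt T$ is attained with $\operatorname{poly}(d,1/\varepsilon,\log(TD/r))$ membership calls over the entire run.*

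### 3.2 Accuracy of the Sampled Second Moments

Row sampling is known to tolerate adaptive inputs after oversampling by a factor of about $d$ [14]. We prove the version we need.

**Theorem 2.** *For a suitable $\chi=O(\varepsilon^{-2}d\log(T/\varepsilon))$, with probability at least $1-1/(2T)$, rule (4) satisfies*

$$
(1-\varepsilon/10)V_t\preceq\tilde V_t\preceq(1+\varepsilon/10)V_t\qquad\text{for all }t\le T,
$$

*and changes $\tilde V$ at most $2\chi M^4d\log(2T+2)$ times.*

### 3.3 Regret of Anchored AdaGrad

**Theorem 3.** *Let $\eta>0$, $\delta\ge L$ and $\bar R=D^2\delta\sqrt T/\eta$. For a suitable $M$, with probability at least $1-1/T$, Anchored AdaGrad satisfies*

$$
\operatorname{Reg}(u)\le(1+\varepsilon)\,\mathcal B(u)+\sigma\qquad\text{for all }u\in K,
$$

*and uses $O(dT)+\operatorname{poly}(d,1/\varepsilon,\ell)$ operations and membership calls. The constant in $O(dT)$ is absolute. The expected number of subgradient queries is at most $(1+\varepsilon)T$.*

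As for AdaGrad itself, $G_T$ contains only the subgradients at the played points. The slack $\sigma$ enters the running time only through its logarithm.

**Corollary 3.1.** *If the losses are convex on $\mathbb R^d$ and $K$ is the ball of radius $4\eta T$, the bound of Theorem 3 holds for all $u\in\mathbb R^d$.*

## 4 Implementation of Anchored AdaGrad

Apart from the estimator (3), a round inside an epoch consists of a constant number of vector operations. For the estimator we store many random projections and consult a few fresh ones for each query, as in [15, 16].

**Lemma 1.** *Given $Q$, one can build a table in $\operatorname{poly}(d,M,\log T)$ operations that has the following property with probability at least $1-T^{-3}$. For every $y$, a query takes $O(d\log T/\log M)$ operations and satisfies (3) with probability at least $1-T^{-3}$ over its own fresh randomness.*

For (2) we use the following standard consequence of polynomial-time log-concave sampling.

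**Lemma 2** ([17, 18, 19]). *Let $F$ be convex on $K$ with $\sup F-\inf F\le W$, and let $\pi\propto e^{-F/\tau}$ on $K$. With probability at least $1-T^{-3}$, a pair $(z,Q)$ satisfying the inequalities in (2) can be computed with $\operatorname{poly}(d,1/\nu,\log(T+D/r+W/\tau))$ operations, membership calls and evaluations of $F$.*

The ellipsoid method [17] supplies a starting point where $F\le\inf F+\tau$. Rounding and hit-and-run [18, 19] then supply samples, at a cost polylogarithmic in the inverse total variation error. We take their empirical mean and a slightly inflated empirical covariance.

Two safeguards keep the method well defined if a random step fails.

- At the start of each epoch we test whether the $2d$ points $z\pm aq_j$ lie in $K$. If one does not, or if a drawn coefficient $\beta d\langle q_j,s\rangle/\tau$ exceeds $a$ in absolute value, we play $0$ from then on.
- Anchored AdaGrad skips any update that would make $\|\tilde V_t\|>2(T+1)\delta^2$.

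Neither safeguard is triggered on the events of Theorems 1 and 2.

## 5 Algorithm Comparison

| Method | Guarantee relative to (1) | Amortized time per round |
|---|---|---|
| Full-matrix AdaGrad [1] | (1) | at least $d^2$ |
| The same with batches of size $b$ | $G_T$ becomes $bG_T$ and $\delta$ becomes $b\delta$ | at least $d+d^2/b$ |
| Diagonal AdaGrad [1, 2] | $G_T$ becomes its diagonal | $O(d)$ and a projection |
| Rank-$k$ sketches [4, 5, 6] | extra terms from the discarded spectrum | at least $dk$ |
| Anchored AdaGrad | $(1+\varepsilon)$ times (1), plus $\sigma$ | $O(d)+\operatorname{poly}(d,1/\varepsilon,\ell)/T$ |

Batching reaches linear time only when $b$ is at least of order $d$, which loses a factor $\sqrt d$ in the bound.

The bounds for diagonal and sketched preconditioners can lose a power of $T$. Let $u$ be a unit vector in generic position. Suppose the gradients have unit norm, have a persistent component $-T^{-1/2}$ along $u$, and are otherwise spread evenly over $u^\perp$. Then $u^\top G_T^{1/2}u\le1$ and $\operatorname{tr}G_T^{1/2}\approx\sqrt{dT}$. With $\delta=1$ and the best $\eta$, (1) is $O((dT)^{1/4})$. Replacing $G_T$ by its diagonal, or adding a discarded eigenvalue times the identity, raises the comparator term to order $\sqrt{T/d}/\eta$. The resulting bound is at least of order $\sqrt T$ for every $\eta$.

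## 6 Discussion

**Other Geometries.** Theorem 1 uses only strong convexity and an evaluation oracle. It therefore applies, with $S=0$, to fixed entropic, $p$-norm and matrix regularizers. For long horizons, the cost of the mirror map and of the projection disappears from the leading term.

**Stochastic Optimization.** Independent samples of a convex loss are a special case of our framework. The usual online-to-batch conversion thus transfers Theorem 3 to the averaged iterate.

**Limitations.** Our result concerns amortized time at long horizons. The additive polynomial has high degree: our bound on the number of epochs alone grows like $d^5$. The method is therefore not practical as stated, and it saves no memory. It also needs a second subgradient in an $\varepsilon$ fraction of the rounds, and the adversary must fix $f_t$ before the random draws of round $t$. We claim nothing when these conditions are removed.

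## 7 Conclusion

The regret guarantee of full-matrix AdaGrad can be attained, up to a factor $1+\varepsilon$, in amortized time proportional to the time needed to read a gradient. This requires no smoothness, no low-rank structure and no projection oracle. Lowering the horizon at which linear time takes effect is the main remaining question.

## Appendix

### A PROOF OF LEMMA 1

Store $Qx_1,\dots,Qx_N$ for independent standard Gaussian vectors $x_i$. For a unit vector $e$, the set $\{x:|\langle x,e\rangle|\notin[1/M,M]\}$ has Gaussian measure at most $0.8/M+1/M^2\le1/M$. These sets have VC dimension $O(d)$. By uniform convergence, for some $N=\operatorname{poly}(d,M,\log T)$, with probability at least $1-T^{-3}$ each of them contains at most a fraction $2/M$ of the $x_i$.

Let $k$ be the least odd integer with $k\ge12\log T/\log M$. A query draws $k$ independent uniform indices and returns $M$ times the median of the values $|\langle Qx_i,y\rangle|$. If $Q^\top y=0$ the answer is exact. Otherwise (3) can fail only if at least half of the indices fall in the set associated with $e=Q^\top y/\|Q^\top y\|_2$. This has probability at most $2^k(2/M)^{k/2}\le M^{-k/4}\le T^{-3}$. ∎

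### B PROOF OF THEOREM 1

Each round contributes at most $L$ to the Lipschitz constant of the linear part of $P$, and at most $2L$ to that of the terms $\max(b,0)$. Hence $R_t+P$ always has oscillation at most $W$ on $K$, and Lemma 2 applies. With probability at least $1-3T^{-2}$ no subroutine fails, and we work on this event.

Within an epoch, write $|y|=\|Q^\top y\|_2$ for vectors $y$, and write $\|\cdot\|_*$ for the current dual norm. By step 5 and (3), $|s|\le\theta\tau$ at the start of every round. So $v(j)$ is a multiple of $q_j$ with coefficient at most $\beta d\theta\le a$ in absolute value. In particular,

$$
|\langle y,v(j)\rangle|\le a|\langle y,q_j\rangle|\le a|y|\qquad\text{for all }y.\tag{5}
$$

The conditional mean of both $v_t$ and $v_t'$ is $\bar v_t=-\frac\beta\tau QQ^\top s$, with $s$ taken at the start of round $t$.

Lemma 3 collects properties of $\pi$. Lemma 4 treats the cut, Lemma 5 one epoch, and Lemma 6 the sampling noise.

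**Lemma 3.** *Let $\Lambda(y)=\tau\log\mathbb E_\pi e^{-\langle y,u-\bar u\rangle/\tau}$. For every $y$:*

*(a) $\Lambda(y)\le\frac12\|y\|_*^2$ and $|y|^2\le(1+\gamma)\tau\|y\|_*^2$.*

*(b) If $|y|\le\tau/2$, then $\Lambda(y)\le(1+12|y|/\tau)\,|y|^2/(2\tau)$.*

*(c) $|\langle y,z-\bar u\rangle|\le\nu|y|$, and $\pi\big(\langle y,u-\bar u\rangle\ge|y|/5\big)\ge1/10$.*

*Proof.* For (a) we use the Prékopa–Leindler argument of [20]. Let $F=R_t+P$ and $Z(x)=\int_Ke^{\langle x,u\rangle-F(u)/\tau}du$. For $u,u'\in K$,

$$
F\Big(\frac{u+u'}2\Big)\le\frac{F(u)+F(u')}2-\frac{\|u-u'\|_t^2}8,\qquad
\frac{\langle y,u-u'\rangle}2\le\frac{\|u-u'\|_t^2}{8\tau}+\frac\tau2\|y\|_*^2 .
$$

The Prékopa–Leindler inequality gives $\sqrt{Z(x+y)Z(x-y)}\le e^{\tau\|y\|_*^2/2}Z(x)$. Scaling $y$ to zero shows that $y^\top\nabla^2\log Z(x)\,y\le\tau\|y\|_*^2$ for all $x,y$. Taylor's theorem gives the bound on $\Lambda$. Taking $x=0$ and using (2) gives the bound on $|y|$.

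A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>x)\le e^{1-x}$ [19, Section 5]. The tail bound gives $\mathbb E|X|^k\le e\,k!$. Hence $\mathbb Ee^{\lambda X}\le1+\lambda^2/2+6|\lambda|^3$ for $|\lambda|\le1/2$. The other two facts give $\Pr(X\ge1/4)\ge1/e-1/4\ge1/10$.

For $y\ne0$, apply these to $X=\langle y,u-\bar u\rangle/\sqrt{y^\top\Sigma y}$. By (2), $\frac45|y|\le\sqrt{y^\top\Sigma y}\le|y|$, which proves (b) and the second part of (c). The first part of (c) follows from (2) by Cauchy–Schwarz. ∎

By (c), for every $y$ we have $\langle y,z\pm aq_j-\bar u\rangle\le(\nu+a)|y|\le\max_{u\in K}\langle y,u-\bar u\rangle$. Thus $z\pm aq_j\in K$, and all played and queried points are feasible.

Define $B_t(u)=f_t(u)-f_t(w_t)-\langle g_t,u-w_t\rangle\ge0$. At the end of an epoch, let $m$ be the mass of the heaviest bucket, and let $h=\max(b,0)$.

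**Lemma 4.** *On $K$ we have $h\le\sum_tB_t$, where the sum is over the epoch. Moreover, $\tau\log\mathbb E_\pi e^{-h/\tau}\le-m/200$.*

*Proof.* Let $w'=z+v_t'$. The subgradient inequalities at $w'$ and at $w_t$ give

$$
f_t(u)\ge f_t(w_t)+\langle g_t,w'-w_t\rangle+\langle g_t+\Delta_t,u-w'\rangle .
$$

This says that $B_t(u)\ge\langle\Delta_t,u-w'\rangle$. The first claim follows because $B_t\ge0$ and the weights $\alpha_t=\min(1,\tau/c_t)$ lie in $[0,1]$.

Let $y=\sum\alpha_t\Delta_t$, summed over the rounds in the heaviest bucket $(j,\pm)$. The numbers $\langle\Delta_t,q_j\rangle$ in this bucket share a sign, so $|y|\ge|\langle y,q_j\rangle|=m$. By (5), $|\langle\Delta_t,v_t'\rangle|\le ac_t$. Therefore

$$
b(u)\ge\langle y,u-\bar u\rangle-\nu|y|-am .
$$

Since $\nu+a\le1/10$, Lemma 3(c) shows that $h\ge m/10$ with $\pi$-probability at least $1/10$. Step 5 ensures $m\le2\tau$, so

$$
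\mathbb E_\pi e^{-h/\tau}\le1-\tfrac1{10}\big(1-e^{-m/(10\tau)}\big)\le1-\frac m{200\tau}.\qquad∎
$$

Our potential is the free energy

$$
\Phi(F,\tau)=-\tau\log\Big(\frac1{\operatorname{vol}K}\int_Ke^{-F(u)/\tau}du\Big).
$$

Let $s$ now denote the sum of the gradients of a whole epoch. At fixed temperature and regularizer, the update of $P$ in step 6 changes $\Phi(R_t+P,\tau)$ by

$$
I=-\tau\log\mathbb E_\pi e^{-(\langle s,u-z\rangle+h(u))/\tau}.
$$

**Lemma 5.** *In every epoch,*

$$
\sum_t\langle g_t,\bar v_t\rangle-I\le\frac{1+22\gamma}2\sum_t\|g_t\|_*^2-\frac{2\gamma|s|^2}\tau-\frac{\gamma m}{200}+\frac{\nu^2\tau}\gamma .
$$

*Proof.* Expanding $|s|^2$ gives

$$
\sum_t\langle g_t,\bar v_t\rangle=\frac\beta{2\tau}\Big(\sum_t|g_t|^2-|s|^2\Big).\tag{6}
$$

By Lemma 3(a), $\beta|g_t|^2/\tau\le(1+22\gamma)\|g_t\|_*^2$. Since $h\ge0$, Lemma 4 gives $\gamma\tau\log\mathbb E_\pi e^{-h/(\gamma\tau)}\le-\gamma m/200$.

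*Case $|s|\le\gamma\tau$.* Hölder's inequality with weights $(1-\gamma,\gamma)$ and Lemma 3(b, c) give

$$
-I\le\nu|s|+(1-\gamma)\Lambda\Big(\frac s{1-\gamma}\Big)-\frac{\gamma m}{200}
\le\nu|s|+(1+14\gamma)\frac{|s|^2}{2\tau}-\frac{\gamma m}{200}.
$$

Add (6) and use $\nu|s|\le\gamma|s|^2/\tau+\nu^2\tau/\gamma$.

*Case $|s|>\gamma\tau$.* Write $s=s^-+g$, where $g$ is the last gradient of the epoch. Then $|s^-|\le\theta\tau\le\gamma^2\tau\le\gamma|s|$. Hölder's inequality with weights $(\gamma,1-2\gamma,\gamma)$ gives

$$
-I\le\nu|s|+\gamma\Lambda\Big(\frac{s^-}\gamma\Big)+(1-2\gamma)\Lambda\Big(\frac g{1-2\gamma}\Big)-\frac{\gamma m}{200}.
$$

The first term is at most $\gamma|s|^2/\tau$, because $\nu\le\gamma^2$. By Lemma 3(b), the second is at most $\theta^2\tau/\gamma\le\gamma|s|^2/\tau$. By Lemma 3(a), the third is at most $\frac{1+3\gamma}2\|g\|_*^2$.

In (6), the bound $|g|\le(1+\gamma)|s|$ gives $\frac\beta{2\tau}(|g|^2-|s|^2)\le2\gamma|s|^2/\tau$. The terms in $|s|^2$ therefore total at most $4\gamma|s|^2/\tau$. Since $|s|\le|g|/(1-\gamma)$, Lemma 3(a) gives

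$$
\frac{4\gamma|s|^2}\tau\le7\gamma\|g\|_*^2-\frac{2\gamma|s|^2}\tau .
$$

The total coefficient of $\|g\|_*^2$ is $(1+17\gamma)/2$, which proves the claim. ∎

Let $\tau^*$ be the temperature after the last execution of step 6. A subscript $n$ will refer to epoch $n$.

**Lemma 6.** *Outside an event of probability at most $1/(8T)$,*

$$
\sum_{t=1}^T\langle g_t,v_t-\bar v_t\rangle\le\gamma\sum_{t=1}^T\|g_t\|_{t,*}^2+\frac\gamma{400}\sum_nm_n+3\rho\tau^* .
$$

*Proof.* Define $\Delta_t$ and $c_t$ as in step 4 whether or not $\xi_t=1$, and let $\mu_t=\min(c_t,\tau)$. Put

$$
X_t=\langle g_t,v_t-v_t'\rangle,\qquad X_t'=\langle g_t+\Delta_t,v_t'-v_t\rangle,\qquad U_t=\langle g_t,v_t'-\bar v_t\rangle .
$$

Then $\langle g_t,v_t-\bar v_t\rangle=X_t+U_t$. By monotonicity of subgradients and (5),

$$
0\le X_t+X_t'\le2ac_t,\qquad|X_t|\le2a|g_t|.
$$

Let $Y_t=\operatorname{sign}(X_t)\min(|X_t|,|X_t'|)$ if $X_tX_t'<0$, and $Y_t=0$ otherwise. There are three possibilities:

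- If $X_t,X_t'\ge0$, then $X_t-Y_t=X_t$.
- If $X_t>0>X_t'$, then $X_t-Y_t=X_t+X_t'$.
- If $X_t<0<X_t'$, then $X_t-Y_t=0$.

In each case

$$
X_t-Y_t\le\min(|X_t|,X_t+X_t')\le2a\min(|g_t|,c_t)\le2a\mu_t+2a|g_t|^2/\tau .\tag{7}
$$

The last step follows by separating the cases $|g_t|\le\tau$ and $|g_t|>\tau$.

Fix $\vartheta>0$, and condition on the past and on $f_t$. Each of the following variables has conditional expectation at most $1$:

$$
\exp\Big(\frac{Y_t}\vartheta-\frac{Y_t^2}{2\vartheta^2}\Big),\qquad
\exp\Big(\frac{U_t}\vartheta-\frac{a^2|g_t|^2}{2\vartheta^2}\Big),\qquad
\exp\Big(\big(\tfrac\varepsilon2-\xi_t\big)\frac{\min(\mu_t,\vartheta)}\vartheta\Big).
$$

For the first, exchanging $J$ and $J'$ exchanges $X_t$ and $X_t'$ and negates $Y_t$. So $Y_t$ is symmetric, and $\cosh x\le e^{x^2/2}$ applies, as in [21]. For the second, condition further on $J$ and use Hoeffding's lemma with (5). For the third, condition on $J,J'$ and use $1-e^{-x}\ge x/2$ on $[0,1]$.

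The products over $t$, stopped at the first subroutine failure, are therefore supermartingales. Apply Markov's inequality at level $e^\rho$ to each of them, for every $\vartheta\in\{\tau_1(1+\zeta)^i:0\le i\le T\}$. The total failure probability is at most $3(T+1)e^{-\rho}\le1/(8T)$. The value $\tau^*$ lies in this grid and dominates all temperatures, so

$$
\sum_t(Y_t+U_t)\le\frac{5a^2}2\sum_t\frac{|g_t|^2}{\tau^*}+2\rho\tau^*,\qquad
\sum_t\mu_t\le\frac2\varepsilon\Big(\sum_t\xi_t\mu_t+\rho\tau^*\Big).
$$

Combining these with (7) and Lemma 3(a),

$$
\sum_t\langle g_t,v_t-\bar v_t\rangle\le3a\sum_t\|g_t\|_{t,*}^2+\frac{4a}\varepsilon\sum_t\xi_t\mu_t+3\rho\tau^* .
$$

The sum of $\xi_t\mu_t$ over epoch $n$ is the total mass of its $2d$ buckets, which is at most $2dm_n$. Finally, $3a\le\gamma$ and $8ad/\varepsilon=\gamma/400$. ∎

**Regret.** By the definition of $B_t$,

$$
f_t(w_t)-f_t(u)=\langle g_t,v_t\rangle-\langle g_t,u-z\rangle-B_t(u).
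$$

Let $P^*$ be the final value of $P$. Summing and using Lemma 4 gives

$$
\operatorname{Reg}(u)\le\sum_t\langle g_t,v_t\rangle-P^*(u).\tag{8}
$$

The potential $\Phi(F,\tau)$ is nondecreasing in $F$. It is nondecreasing in $\tau$ by the power mean inequality, and $\Phi(R_1,\tau_1)\ge0$. Hence $\sum_nI_n\le\Phi(R_T+P^*,\tau^*)$.

Restrict the integral defining this last quantity to $(1-\alpha)u+\alpha K$, with $\alpha=\sigma/(2W+\sigma)$. On that set, convexity bounds $R_T+P^*$ by its value at $u$ plus $\alpha W\le\sigma/2$. Thus

$$
\sum_nI_n\le R_T(u)+P^*(u)+\frac\sigma2+\tau^*d\log\Big(1+\frac{2W}\sigma\Big).\tag{9}
$$

Combine (8), (9) and Lemmas 5 and 6, and use $\sum_n\nu_n^2\tau_n/\gamma\le\tau^*$. For all $u\in K$ this gives

$$
\operatorname{Reg}(u)\le R_T(u)+\frac{1+24\gamma}2\sum_t\|g_t\|_{t,*}^2+\frac\sigma2+\Gamma\tau^*-\sum_n\Big(\frac{2\gamma|s_n|^2}{\tau_n}+\frac{\gamma m_n}{400}\Big).
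$$

A full epoch has $|s_n|\ge\theta\tau_n/M^2$ or $m_n\ge\tau_n$. In either case its summand is at least $\gamma\theta^2\tau_n/M^4=\Gamma\zeta\tau_n$, which is $\Gamma$ times the increase in temperature after that epoch. The last sum is therefore at least $\Gamma(\tau^*-\tau_1)$. Since $\Gamma\tau_1=\sigma/2$ and $24\gamma\le\varepsilon$, the regret bound follows. The total failure probability is at most $3T^{-2}+1/(8T)\le1/(2T)$.

**Running time.** By (2), $|y|\le2D\|y\|_2$. Hence $|s_n|\le2TLD$ and $m_n\le4TLD$, and a full epoch must have $\tau_n\le4TLDM^2/\theta$. Each full epoch multiplies $\tau$ by $1+\zeta$. The number of epochs is thus at most

$$
E=S+2+\frac2\zeta\log\Big(2+\frac{8\Gamma TLDM^2}{\theta\sigma}\Big)=\operatorname{poly}(d,S,M,1/\varepsilon,\ell).
$$

The function $P$ can be stored and evaluated at cost $O(dE)$. We always have $\nu\ge\gamma^2/E$ and $\tau\ge\tau_1$. By Lemmas 1 and 2, all work at epoch boundaries is polynomial in the stated parameters. Membership and regularizer calls occur only there. The remaining work is $O(d\log T/\log M)$ per round. Each round makes one subgradient query, and a second with probability $\varepsilon$. ∎

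**Proof of Corollary 1.1.** Apply Theorem 1 with $R_t(u)=\|u\|_2^2/(2\eta)$, $\eta=D/(L\sqrt T)$, $\sigma=\varepsilon DL\sqrt T/2$ and $M=64$. ∎

### C PROOF OF THEOREM 2

Set

$$
c=\frac\varepsilon{40},\qquad\iota=\frac c{4(T+1)},\qquad\rho'=d\log\frac3\iota+\log\big(16T(T+1)\big),\qquad\chi=\frac{2\rho'}{c^2}.
$$

The table of Lemma 1 is rebuilt whenever $\tilde V$ changes. All estimates satisfy (3) with probability at least $1-2T^{-2}$. We stop the martingales below at the first incorrect estimate, which is determined before the corresponding coin in (4) is tossed.

**One direction.** Fix a unit vector $x$, and let $y_t=x^\top\tilde V_tx$ and $\bar y_t=x^\top V_tx$. If $p_t=0$, then $g_t=0$. If $0<p_t<1$, Cauchy–Schwarz gives

$$
\frac{\langle g_t,x\rangle^2}{p_t}\le\frac{\langle g_t,x\rangle^2}{\chi\,g_t^\top\tilde V_{t-1}^{-1}g_t}\le\frac{y_{t-1}}\chi .
$$

If $p_t=1$, the increment of $y_t$ is at most $L^2\le y_{t-1}$. Hence $\delta^2\le y_t\le2^T\delta^2$ for all $t$.

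Fix a level $H=2^i\delta^2$ with $0\le i\le T$. Let $N_t$ be the increment of $y_t-\bar y_t$ multiplied by $\mathbf 1\{y_{t-1}\le H\}$. It has conditional mean zero and vanishes when $p_t=1$. It satisfies $|N_t|\le H/\chi$, and its conditional variance is at most $(H/\chi)\langle g_t,x\rangle^2$.

Use $e^v\le1+v+v^2$ for $|v|\le1$ with $v=\pm c\chi N_t/H$, and apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2e^{-\rho'}$, for all $t$,

$$
\Big|\sum_{k\le t}N_k\Big|\le c\bar y_t+\frac{\rho'H}{c\chi}=c\bar y_t+\frac{cH}2 .
$$

Take a union bound over the $T+1$ levels and over an $\iota$-net of the sphere of size at most $(3/\iota)^d$. The failure probability is at most $1/(8T)$.

For given $t$, choose a level with $y_t\le H\le2y_t$. Since $y_k$ is nondecreasing, the sum above equals $y_t-\bar y_t$. So $|y_t-\bar y_t|\le c(\bar y_t+y_t)$, and hence $|y_t-\bar y_t|\le3c\bar y_t$ on the net.

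**All directions.** Let $A=\tilde V_t-V_t$. We have $\delta^2I\preceq V_t\preceq(T+1)\delta^2I$. The bound on the net gives $\|A\|\le3c(T+1)\delta^2/(1-2\iota)\le(T+1)\delta^2$. Comparing any unit vector $x$ with its nearest net point yields

$$
|x^\top Ax|\le3c\,x^\top V_tx+4\iota(T+1)\delta^2\le4c\,x^\top V_tx .
$$

This is the spectral bound.

**Number of changes.** By (3), $p_t\le\chi M^4g_t^\top\tilde V_{t-1}^{-1}g_t$. Each change therefore multiplies $\det\tilde V$ by at least $1+1/(\chi M^4)$. The spectral bound gives $\det\tilde V_T/\det\tilde V_0\le(2T+2)^d$, and the count follows. ∎

### D PROOF OF THEOREM 3 AND COROLLARY 3.1

The matrix square root is operator monotone, so the regularizers $R_t$ are nondecreasing. The second safeguard gives $R_t\le\bar R$. They are thus admissible, with $\|g\|_{t,*}^2=\eta\,g^\top\tilde V_{t-1}^{-1/2}g$. The events of Theorems 1 and 2 hold together with probability at least $1-1/T$.

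On these events, $V_T^{1/2}\preceq\delta I+G_T^{1/2}$ gives

$$
R_T(u)\le\frac{1+\varepsilon}{2\eta}\,u^\top\big(\delta I+G_T^{1/2}\big)u .
$$

Since $\delta\ge L$, we have $V_{t-1}\succeq G_t$, and $g_t$ lies in the range of $G_t$. Lemma 10 of [1] states that $\sum_tg_t^\top(G_t^{1/2})^\dagger g_t\le2\operatorname{tr}G_T^{1/2}$, where $\dagger$ denotes the pseudoinverse. Therefore

$$
\sum_t\|g_t\|_{t,*}^2\le\frac\eta{\sqrt{1-\varepsilon/10}}\sum_tg_t^\top\big(G_t^{1/2}\big)^\dagger g_t\le2\eta\Big(1+\frac\varepsilon{10}\Big)\operatorname{tr}G_T^{1/2}.
$$

Insert both bounds into Theorem 1 with accuracy $\varepsilon/2$. The regret bound follows from $(1+\varepsilon/2)(1+\varepsilon/10)\le1+\varepsilon$.

By Theorem 2, $S=\operatorname{poly}(d,M,1/\varepsilon,\ell)$, and each change needs one eigendecomposition and one new table. For an absolute constant $C\ge1$, the total cost is therefore

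$$
O\Big(dT\,\frac{\log T}{\log M}\Big)+M^C\,\Pi,\qquad\Pi=\operatorname{poly}(d,1/\varepsilon,\ell).
$$

Take $M=\max(64,T^{1/(2C)})$. The first term is $O(dT)$, and the second is $O(\sqrt T\,\Pi)=O(T+\Pi^2)$. This proves Theorem 3.

For Corollary 3.1, it remains to consider $\|u\|_2>4\eta T$. In that case

$$
\operatorname{Reg}(u)\le\sum_t\langle g_t,w_t-u\rangle\le2TL\|u\|_2\le\frac{\delta\|u\|_2^2}{2\eta}\le\mathcal B(u).\qquad∎
$$
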